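# Local E-values for Grouped Competition Tests: Sharp Bounds on the Level Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

When hypotheses come in groups, a convenient way to control the false discovery rate (FDR) is to let each group compute compound e-values from its own data and then merge them. Deng and Fu found numerically that one such construction is less powerful than their consistent group competition (CGC) filter, and left open how well it can be tuned. We determine how far the approach can be improved, for $d$ groups of $m$ hypotheses with fair null labels. The loss is measured by the factor $C$ at which an e-value procedure of fixed level $\alpha$ reliably attains, in the worst case, a fixed fraction of the discovery count of the CGC filter of level $\alpha/C$. For $\alpha<1/2$ and $\min(d,m)\to\infty$, the optimal factor has order $\log\min(d,m)$. The lower bound covers all locally computed e-values, and all merging rules that are valid for independent groups of compound e-values. For merging rules valid for arbitrary compound e-values, the optimal factor is $(1+o(1))\log d$ when $d\to\infty$ and $\log m/\log d\to\infty$. The e-BH procedure cannot attain this rate for large groups: if $m\ge d^{\log d}$, its optimal factor has order $\log d\,(\log\log d)^2/\log\log\log d$.

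## 1 Introduction

Large-scale testing is commonly assessed by the false discovery rate [3]. For a rejection set $\mathcal S$ and a set $\mathcal H_0$ of true nulls,
$$\mathrm{FDR}=\mathbb E\left[\frac{|\mathcal S\cap\mathcal H_0|}{1\vee|\mathcal S|}\right].$$
Competition tests, such as the knockoff filter [2] and the Target-Decoy approach [6], control the FDR using a score and a win-loss label for each hypothesis.

Scores from different groups of hypotheses need not be comparable. Deng and Fu [5] propose two procedures for this situation. Their group competition (GC) test runs a filter in each of the $d$ groups, at a level lowered by a factor of order $\log d$. Their CGC filter couples the thresholds through the total number of rejections, in a way related to [12], and needs no correction for independent groups.

E-values suggest a third approach. The output of a competition filter can be written as compound e-values [1, 16], which the e-BH procedure [17] merges under any dependence. In fact, every FDR-controlling procedure is e-BH applied to suitable compound e-values [8, Theorem 4.4]. Those e-values, however, depend on the data of all groups.

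The closest work to ours is the discussion and numerical study in [5]. There each group transforms the output of its own filter, run at an inner level, and e-BH is applied to the result. The power is well below that of the CGC filter, and the choice of the inner level is posed as an unsolved problem. Li and Zhang [11] also observe low power with fixed group weights, and improve it with weights that use the other groups' data. These experiments leave open whether a data-dependent level, a mixture of levels, different e-values or a better merging rule would close the gap. To our knowledge, no lower bound covering these possibilities was known. We show that none of them closes it. Table 1 summarizes the results.

**Table 1.** Smallest correction $C$ at which a level-$\alpha$ procedure attains a fraction $\rho$ of the discovery count of the level-$\alpha/C$ CGC filter, with worst-case probability tending to one. Here $\alpha,\rho\in(0,1)$ are fixed and $d\wedge m\to\infty$.

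| Local e-values | Merging rule | Correction | Condition |
|---|---|---|---|
| Generic, one common level | e-BH | $\Theta(d)$ | $m\ge d^2/\alpha$ |
| Best possible | e-BH | $\Theta\big(\frac{\log d\,(\log\log d)^2}{\log\log\log d}\big)$ | $m\ge d^{\log d}$ |
| Best possible | Best for arbitrary compound e-values | $(1+o(1))\log d$ | $\log m/\log d\to\infty$ |
| Best possible | Best for independent groups of compound e-values | $\Theta(\log(d\wedge m))$ | $\alpha<1/2$ |

We make three contributions, all for equal group sizes and fair null labels. First, we prove logarithmic lower bounds that allow the e-values to be arbitrary randomized functions of a group's data. The hard instances have independent groups and a monotone local FDR. Second, we give a matching procedure: average the e-values over a logarithmic range of inner levels, and merge them by random sampling. Third, we find the optimal order for e-BH itself when the groups are large. The additional factor comes from the need for the groups to agree on the size of the rejection set without communicating.

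The constructions use known ingredients. Randomization improves e-BH in [18]. Averages of normalized rejection indicators over levels, and fractional allocations built from e-values, appear in [15]. Our use of Hilbert's inequality follows the classical lower bound for triangular truncation [10]. What is new is the lower bounds for e-value procedures and the guarantees that match them.

Section 2 sets up the framework. Section 3 treats general merging rules, Section 4 treats e-BH, and Section 5 concludes. The proofs are in the appendices.

## 2 E-value Routes: Framework and Motivation

### 2.1 Notation

Let $[n]=\{1,\dots,n\}$, and write $\vee$ and $\wedge$ for maximum and minimum. Logarithms are natural unless a base is shown. There are $d$ groups of $m$ hypotheses, and $\mathcal H_0^i$ is the null set of group $i$. For sets $J,\mathcal S$ of hypotheses, let $\mathrm{FDP}_J(\mathcal S)=|\mathcal S\cap J|/(1\vee|\mathcal S|)$.

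Hypothesis $(i,j)$ has a score $W_{ij}$ and a label $L_{ij}\in\{0,1\}$. Scores are distinct within each group. Let $k_{ij}$ be one plus the number of zero labels in group $i$ with score above $W_{ij}$. For integers $k\ge1$, put
$$\mathcal R_i(k)=\{(i,j):L_{ij}=1,\ k_{ij}\le k\}.$$
Let $R_i(k)$ be the size of this set and $V_i(k)$ the number of nulls in it.

### 2.2 Competition statistics and filters

We call $(\mathbf W_i,\mathbf L_i)$ *competition statistics* if the null labels are independent fair coins, given $\mathbf W_i$ and the non-null labels of group $i$. This is the case $r=1$ of [5], where the filters take the following form.

**Definition 2.1.** The *competition filter* of level $t>0$ in group $i$ is $\mathcal C_i(t)=\mathcal R_i(k)$, for the largest $k\ge1$ with $k\le tR_i(k)$. The *CGC filter* of level $q$ is $\mathcal G_q=\bigcup_i\mathcal R_i(K)$, for the largest $K\ge1$ with $dK\le q\sum_iR_i(K)$. Each set is empty if no such integer exists.

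The CGC filter has FDR at most $q$ for independent groups [5, Theorem 4.9]. Our proofs use two known bounds for competition statistics, due to [2] and [9] respectively:
$$\mathbb E\,\mathrm{FDP}_{\mathcal H_0}(\mathcal C_i(t))\le t,\qquad \mathbb E\max_{k\ge1}\frac{V_i(k)}{k}\le1.93.\tag{1}$$

If $N=|\mathcal G_q|>0$, call $a_i=dR_i(K)/N$ the *share* of group $i$. The shares lie in $[0,d]$ and sum to $d$. For $a_i>0$ we have $K\le qN/d=(q/a_i)R_i(K)$, so
$$\mathcal C_i(t)\supseteq\mathcal R_i(K)\quad\text{for all }t\ge q/a_i.\tag{2}$$
Groups of share below $1-\rho$ account for at most $(1-\rho)N$ rejections. Consequently,
$$\Big|\bigcup_i\mathcal C_i(t)\Big|\ge\rho\,|\mathcal G_{(1-\rho)t}|\quad\text{for }\rho\in(0,1).\tag{3}$$

### 2.3 Local rules and mergers

**Definition 2.2.** A *local rule* for group $i$ is a possibly randomized map from $(\mathbf W_i,\mathbf L_i)$ to $\mathbf E_i\in[0,\infty)^m$ such that, for all competition statistics and null sets,
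$$\sum_{j\in\mathcal H_0^i}\mathbb E E_{ij}\le1.$$

Thus $m\mathbf E_i$ is a vector of compound e-values in the sense of [8].

**Definition 2.3.** A *merger* is a possibly randomized map from nonnegative $d\times m$ arrays $\mathbf E$ to rejection sets $\mathcal S$.

1. It is *valid* at level $\alpha$ if $\mathbb E\,\mathrm{FDP}_J(\mathcal S)\le\alpha$ for every fixed $J$ and every random array with $\sum_{(i,j)\in J}\mathbb EE_{ij}\le d$.
2. It is *weakly valid* if the same conclusion holds whenever the rows are independent and $\sum_{j:(i,j)\in J}\mathbb EE_{ij}\le1$ for each $i$.

An *e-value route* consists of $d$ local rules and a merger, with independent randomizations.

Every valid merger is weakly valid. The local rules may differ between groups, and all parts of a route may depend on $d$, $m$ and $\alpha$.

The e-BH merger finds the largest $n$ such that at least $n$ entries are at least $d/(\alpha n)$, and rejects those entries. It is valid [17]. Its rejection set contains every nonempty set $A$ whose entries are all at least $d/(\alpha|A|)$.

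**Definition 2.4.** The *retention probability* of a route, at correction $C$ and fraction $\rho$, is
$$\Pi(C,\rho)=\inf\ \mathbb P\{|\mathcal S|\ge\rho\,|\mathcal G_{\alpha/C}|\}.$$
The infimum is over all null sets and all competition statistics with independent groups.

The function $\Pi$ is nondecreasing in $C$ and nonincreasing in $\rho$. It compares only numbers of discoveries, so a route is free to reject hypotheses that the CGC filter does not.

### 2.4 Limitations of a fixed level

The generic transformation studied in [5] fixes a level $t_0\in(0,1)$. It gives each member of $\mathcal C_i(t_0)$ the value $1/(1+R^i_-)$, where $R^i_-$ counts the zero labels at or above the filter's threshold. All other entries are zero.

**Proposition 1.** *Let $1\le C<d/8$ and $m\ge d^2/\alpha$. For every common level $t_0$ and every $\rho\in(0,1)$, the generic transformation followed by e-BH has $\Pi(C,\rho)=0$. Conversely, $t_0=\alpha/d$ gives $\Pi(d/(1-\rho),\rho)=1$.*

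In the worst case, then, no fixed level improves on the order of the Bonferroni choice. A calibration in the manner of Benjamini and Yekutieli [4] (see also [8]) trades $d$ for $\log m$.

**Proposition 2.** *Let $H_m=\sum_{k\le m}1/k$. Then $E_{ij}=L_{ij}/(H_mk_{ij})$ is a local rule, and e-BH applied to it rejects all of $\mathcal G_{\alpha/H_m}$.*

## 3 The Logarithmic Correction

### 3.1 Staircase groups

All our lower bounds for arbitrary local rules use one family of distributions.

**Definition 3.1.** Take integers $0=n_0<n_1<\dots<n_T\le m$ and rates $0<\gamma_1\le\dots\le\gamma_T\le1/2$. A *staircase group* has fixed scores that decrease in $j$. Its $t$-th *block* is $B_t=\{n_{t-1}+1,\dots,n_t\}$, and its *tail* is $\{j>n_T\}$. Each hypothesis in $B_t$ is independently null with probability $2\gamma_t$, and the whole tail is null. Non-nulls have label 1, and nulls have independent fair labels.

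For a local rule applied to a staircase group, define the *weights*
$$w_t=\gamma_t\sum_{j\in B_t}\mathbb EE_{ij},\qquad w_\infty=\sum_{j>n_T}\mathbb EE_{ij}.$$

**Lemma 3.2.** *Every local rule satisfies $w_1+\dots+w_T+w_\infty\le1$.*

**Lemma 3.3.** *Fix $\lambda>1$. Let $q\le1$, $p\to0$, $dp\to\infty$ and $qpn\to\infty$. Suppose at least $(1-o(1))dp$ groups are staircase groups in which each of the first $n$ labels is zero with probability at most $qp/\lambda$. Then $\mathbb P\{|\mathcal G_q|\ge dpn/2\}\to1$.*

These lemmas describe the obstruction. If a proportion $p$ of the groups are staircases, the CGC filter reaches the block whose rate is about $qp$. A single group does not know $p$, so it must divide one unit of weight among about $\log d$ possibilities.

### 3.2 Lower bounds for all local rules

**Theorem 3.4.** *For every $\varepsilon\in(0,1)$ there is $c>0$ with the following property. Fix $\alpha\in(0,1/2)$. If $d\wedge m$ is sufficiently large, every route with a weakly valid merger satisfies*
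$$\Pi\big(c\log(d\wedge m),\varepsilon\big)\le2\alpha+\varepsilon.$$

Here the CGC filter runs at a level tending to zero, so almost all of its discoveries are true. The route, although allowed the full level $\alpha$, cannot reliably make even a fraction $\varepsilon$ as many. For valid mergers we obtain the exact constant.

**Theorem 3.5.** *Fix $\alpha,c,\varepsilon\in(0,1)$. There is $A$ such that, for all sufficiently large $d$ and all $m\ge d^A$, every route with a valid merger satisfies*
$$\Pi(c\log d,\varepsilon)\le(\alpha\vee c)+\varepsilon.$$

### 3.3 The level-averaged route

**Definition 3.6.** For $\delta\in(0,1)$, put $\Lambda=\log(d/\delta)$, $C_\delta=\Lambda/(1-\delta)$ and $q=\alpha/C_\delta$. The *level-averaged route* computes
$$E_{ij}=\frac1\Lambda\int_{q/d}^{q/\delta}\frac{\mathbf 1\{(i,j)\in\mathcal C_i(t)\}}{t\,(1\vee|\mathcal C_i(t)|)}\,\frac{\mathrm dt}{t}.$$
Its merger sets $u_{ij}=\alpha E_{ij}/d$ and finds the largest integer $n\ge0$ with
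$$\sum_{i,j}(nu_{ij}\wedge1)\ge n.$$
It rejects a random set of exactly $n$ hypotheses, with inclusion probabilities at most $nu_{ij}\wedge1$.

Systematic sampling [13] produces such a set. Scale the numbers $nu_{ij}\wedge1$ down so that they sum to $n$, and lay out consecutive intervals of these lengths on $[0,n)$. Select the intervals containing $U,U+1,\dots,U+n-1$, where $U$ is uniform on $[0,1)$.

**Theorem 3.7.** *For all $d$ and $m$, the level-averaged route consists of local rules and a valid merger. It therefore controls the FDR at level $\alpha$ under arbitrary dependence between groups. On every data set,*
$$|\mathcal S|\ge\big\lfloor(1-\delta)\,|\mathcal G_{\alpha/C_\delta}|\big\rfloor.$$

Taking $\delta=1/\log d$ gives $C_\delta=\log d+\log\log d+O(1)$. Together with Theorem 3.5, this determines the whole limiting trade-off.

**Corollary 3.8.** *Fix $\alpha,\rho\in(0,1)$ and $c>0$. If $d\to\infty$ and $\log m/\log d\to\infty$, then the supremum of $\Pi(c\log d,\rho)$ over routes with valid mergers tends to $1\wedge(\alpha\vee c)$.*

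## 4 The Optimal Correction for e-BH

The merger of Definition 3.6 can thin a long list of small e-values once it has seen all groups. The e-BH merger cannot. Each group must therefore do the thinning itself, for rejection-set sizes that it chooses in advance. This has an unbounded additional cost. Let
$$\psi(d)=\frac{\log d\,(\log\log d)^2}{\log\log\log d}.$$

**Theorem 4.1.** *Fix $\alpha,\varepsilon\in(0,1)$. There is $c>0$, depending only on $\varepsilon$, such that for all sufficiently large $d$ and all $m\ge d^{\log d}$, every route whose merger is e-BH satisfies*
$$\Pi(c\,\psi(d),\varepsilon)\le\alpha+\varepsilon.$$

**Theorem 4.2.** *Fix $\alpha,\rho\in(0,1)$. There is $A$, depending only on $\rho$, such that for all sufficiently large $d$ and all $m$ there are randomized local rules for which e-BH satisfies*
$$\mathbb P\{|\mathcal S|\ge\rho\,|\mathcal G_{\alpha/(A\psi(d))}|\}\ge1-o(1).$$
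*The probability is over the randomization only, and the bound is uniform over $m$ and over data sets.*

By (3) and [5, Corollary 3.4], the GC test attains any fixed fraction $\rho$ with a correction of order $\log d$. For large groups, every route through e-BH therefore needs a correction of strictly larger order than the GC test, although that test also works group by group.

## 5 Conclusion and Discussion

Locally computed e-values cannot replace the CGC filter, whatever their tuning. For large groups, the worst-case correction can be reduced from order $d$ for a fixed inner level to $(1+o(1))\log d$, and valid mergers can reduce it no further.

The loss is not caused by local computation alone. The CGC filter is itself the Benjamini-Hochberg procedure applied to the local quantities $k_{ij}/m$, with $+\infty$ for zero labels. The loss arises when the merger relies only on an expectation bound for each group. Accordingly, the lower bounds do not cover e-values that use other groups' data, as in [11], or that are recalibrated with the full data, as in [14].

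The results are worst-case statements, and the extra factor in Theorem 4.1 grows too slowly to predict behaviour at practical sizes. We have not determined the sharp constant for weakly valid mergers, or for $m$ a fixed power of $d$. Unequal group sizes and symmetry parameters also remain to be studied.

## Appendix A. Fixed Transformations

**Proof of Proposition 1.** Put $q=\alpha/C$ and suppose $\Pi(C,\rho)>0$. Deterministic data with no nulls are competition statistics. So the route must reject something on every data set on which $\mathcal G_q\ne\emptyset$.

First let every group, in score order, consist of $\lceil1/q\rceil$ ones followed by zeros. Then $\mathcal G_q\ne\emptyset$. The local filters must therefore be nonempty, which forces $t_0\ge1/\lceil1/q\rceil\ge q/2$.

Next put $n=\lceil d/q\rceil$ and $k=\lfloor t_0n\rfloor$. Since $t_0n\ge d/2\ge1$, we have $k\ge t_0n/2$. Let group 1 begin with $n$ ones, $k-1$ zeros and one further one. This fits because $2n\le m$. Let all remaining labels in all groups be zero.

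Again $\mathcal G_q\ne\emptyset$. There are $n+1$ nonzero entries, each at most $1/k$. A rejection by e-BH requires $k\le\alpha(n+1)/d\le2\alpha n/d$. Hence $q/2\le t_0\le4\alpha/d$, which contradicts $C<d/8$.

Finally, if $t_0=\alpha/d$, each member of $\mathcal C_i(t_0)$ has an entry of at least $d/(\alpha|\mathcal C_i(t_0)|)$. Thus e-BH rejects every $\mathcal C_i(t_0)$, and (3) applies. ∎

**Proof of Proposition 2.** For $k\in[m]$, consider the null ones of group $i$ that are preceded by exactly $k-1$ null zeros. Their number is dominated by a geometric variable of mean 1, and each has $k_{ij}\ge k$. The expected null total is therefore at most $\sum_k1/(kH_m)=1$.

Let $q=\alpha/H_m$ and $N=|\mathcal G_q|>0$. Each member of $\mathcal G_q$ has $k_{ij}\le qN/d$, and hence $E_{ij}\ge d/(\alpha N)$. ∎

## Appendix B. The Logarithmic Correction

In each lower bound we put $q=\alpha/C$ and construct a mixture of distributions that have fixed null sets and independent groups. Lemma 3.3, applied conditionally on the group types when these are random, supplies a number $N$ with $\mathbb P\{|\mathcal G_q|\ge N\}\to1$. An infimum is at most an average, so
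$$\Pi(C,\varepsilon)\le\mathbb P\{|\mathcal S|\ge\varepsilon N\}+o(1),\tag{4}$$
where the probability is under the mixture. All $o(1)$ terms are uniform over routes.

**Proof of Theorem 3.4.** Let $D=d\wedge m$ and $C=c\log D$. Use the staircase with
$$T=\lfloor\tfrac14\log_8D\rfloor,\qquad p_t=8^tD^{-1/2},\qquad\gamma_t=qp_t/2,\qquad n_t=2^t\lceil D^{3/4}\rceil\quad(t\in[T]).$$
For large $D$ we have $n_T\le m$. Let $w_{it}$ be the weights of the rule of group $i$ on this staircase.

Fix $s\in[T]$. Independently, let each group be this staircase with probability $p_s$, and entirely null otherwise. The weights do not depend on $s$, because the rules are local. We have $p_s\le D^{-1/4}$, $dp_s\ge D^{1/2}$ and $p_sn_s\ge D^{1/4}$. So (4) holds with $N=dp_sn_s/2$.

*Step 1: a set of small expected mass.* Fix $\theta\in(0,1/2)$ and let $\mu_{ij}=\mathbb EE_{ij}$ under the mixture. Call block $t$ of group $i$ *heavy* if
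$$8^{s-t}w_{it}>2^{-|t-s|}\theta/C.$$

Consider the total of $\mu_{ij}$ over the positions of group $i$ outside its heavy blocks. The entirely null case contributes at most $1-p_s$, and the staircase tail at most $p_s$. Block $t$ of the staircase contributes $p_sw_{it}/\gamma_t=(2/q)8^{s-t}w_{it}$. The total is therefore at most $Z=1+6\theta/\alpha$.

From these positions remove those with $\mu_{ij}>\theta$, of which there are at most $Z/\theta$. Call the remaining set $J_i$. The set $J=\bigcup_iJ_i$ is deterministic.

*Step 2: the merger rejects little of $J$.* For each $i$, place disjoint intervals of lengths $\mu_{ij}$, $j\in J_i$, on a circle of circumference $Z$. Choose a uniformly random arc of length $1-\theta$, independently of everything else. Let $J_i'$ consist of the positions whose intervals start in the arc.

Always $\sum_{j\in J_i'}\mu_{ij}\le1$, and the rows of $\mathbf E$ are independent. Weak validity therefore applies to every realization of $\bigcup_iJ_i'$. Each member of $J$ is selected with probability $(1-\theta)/Z$, so averaging gives
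$$\mathbb E\,\mathrm{FDP}_J(\mathcal S)\le\frac{\alpha Z}{1-\theta}\le\alpha+14\theta.$$
Weak validity, applied conditionally on the true null sets, also gives $\mathbb E\,\mathrm{FDP}_{\mathcal H_0}(\mathcal S)\le\alpha$.

*Step 3: few non-nulls lie outside $J$.* Let $X$ be their number, and fix an integer $u\ge1$. Non-nulls occur only in staircase groups, so
$$\frac{\mathbb EX}{dp_sn_s}\le\frac{Z}{\theta n_s}+\frac1d\sum_i\sum_t2^{t-s}\mathbf 1\{\text{block $t$ of group $i$ is heavy}\}.$$
The terms with $t<s-u$ contribute at most $2^{-u}$.

For the other terms, bound the indicator by $(C/\theta)8^{s-t}2^{|t-s|}w_{it}$. The coefficient of $(C/\theta)w_{it}$ is then $2^{s-t}$ for $t\ge s$, and $8^{s-t}$ for $s-u\le t<s$. For fixed $t$, these coefficients sum over $s$ to at most $2\cdot8^u$.

Average over $s$, and use Lemma 3.2 and the bound $C/T\le9c$ for large $D$. We obtain some $s$ with
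$$\frac{\mathbb EX}{2N}\le2^{-u}+\frac{18\cdot8^uc}{\theta}+o(1).$$

*Step 4: conclusion.* Every rejection lies in $J$, is null, or is counted by $X$. Hence
$$\mathbb P\{|\mathcal S|\ge\varepsilon N\}\le2\alpha+14\theta+\frac{\mathbb EX}{\varepsilon N}.$$
Choose $\theta$, then $u$, then $c$, depending only on $\varepsilon$, so that the right side is at most $2\alpha+\varepsilon/2+o(1)$. Now apply (4). ∎

**Proof of Theorem 3.5.** We first note that, for a valid merger, any random array and any fixed $J$,
$$\mathbb E\,\mathrm{FDP}_J(\mathcal S)\le\alpha\vee U,\qquad\text{where }U=\frac\alpha d\sum_{(i,j)\in J}\mathbb EE_{ij}.\tag{5}$$
For $U\le\alpha$ this is the definition of validity. For $U>\alpha$, apply the definition to the array that equals $\mathbf E$ with probability $\alpha/U$ and is zero otherwise.

*Step 1: the construction.* Let $C=c\log d$. Fix $\eta\in(0,1/4)$ and integers $\Gamma,V\ge2$. Put
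$$\lambda=1+\eta,\qquad T=\Big\lfloor\frac{(1-2\eta)\log d}{\log\lambda}\Big\rfloor,\qquad p_t=\lambda^td^{\eta-1},\qquad\gamma_t=qp_t/\lambda.$$
Thus $d^{\eta-1}\le p_t\le d^{-\eta}$.

For $v\in[V]$, a group of *type $v$* is the staircase with these rates and with block ends
$$n_{v,t}=(d^2\Gamma^T)^{v-1}d\,\Gamma^t\quad(t\in[T]),\qquad n_{v,0}=0.$$
These ends are at most $d^A$, where $A=V(2+\log\Gamma/\log\lambda)$. A group of type 0 is entirely null, and we set $n_{0,T}=0$. Let $w_{v,t}$ and $w_{v,\infty}$ be the weights for type $v$, averaged over the $d$ local rules.

Choose $v\in[V]$, $s\in[T]$ and a set $I$ of $\lfloor dp_s\rfloor$ groups. Let the groups be independent, of type $v$ in $I$ and of type $v-1$ outside $I$. Then (4) holds with $N=dp_sn_{v,s}/2$.

Let $J$ contain all hypotheses except the first $n_{v,s-1}$ of each group in $I$ and the first $n_{v-1,T}$ of each other group. Its complement has size at most $2N(1/\Gamma+1/d)$. By (5),
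$$\mathbb P\{|\mathcal S|\ge\varepsilon N\}\le(\alpha\vee U)+\frac2{\varepsilon\Gamma}+o(1).$$

*Step 2: choosing $I$, $s$ and $v$.* The average of $U$ over $I$ is at most
$$\alpha\Big(p_s\sum_{t=s}^T\frac{w_{v,t}}{\gamma_t}+p_s+w_{v-1,\infty}\Big)=C\lambda\sum_{t=s}^T\lambda^{s-t}w_{v,t}+\alpha w_{v-1,\infty}+o(1).$$

Next average over $s$. Use Lemma 3.2 together with $\sum_{s\le t}\lambda^{s-t}\le\lambda/\eta$ and $\log\lambda\le\eta$. The result is at most
$$c'(1-w_{v,\infty})+\alpha w_{v-1,\infty}+o(1),\qquad\text{where }c'=\frac{c\lambda^2}{1-2\eta}.$$

Finally average over $v$. The means of $w_{v,\infty}$ and $w_{v-1,\infty}$ differ by at most $1/V$. So some choice of $(v,s,I)$ has $U\le(\alpha\vee c')+\alpha/V+o(1)$. Taking $\eta$ small and $\Gamma,V$ large completes the proof. ∎

**Proof of Theorem 3.7.** By (1), the expected null total of a row is at most $\Lambda^{-1}\int_{q/d}^{q/\delta}\mathrm dt/t=1$. The inclusion probabilities give $\mathbb E[\mathrm{FDP}_J(\mathcal S)\mid\mathbf E]\le\sum_{(i,j)\in J}u_{ij}$, so the merger is valid.

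Suppose $N=|\mathcal G_q|>0$. For groups of share $a_i>\delta$, define
$$x_{ij}=\frac{\alpha}{d\Lambda}\int_{q/a_i}^{q/\delta}\frac{\mathbf 1\{(i,j)\in\mathcal C_i(t)\}}{|\mathcal C_i(t)|}\,\frac{\mathrm dt}{t^2}.$$
Set $x_{ij}=0$ for the other groups. Since $a_i\le d$, we have $x_{ij}\le u_{ij}$.

For $a_i>\delta$, (2) and the identity $\alpha/(q\Lambda)=1/(1-\delta)$ give
$$\sum_jx_{ij}=\frac{a_i-\delta}{(1-\delta)d},\qquad x_{ij}\le\frac{a_i}{(1-\delta)dR_i(K)}=\frac1{(1-\delta)N}.$$
The shares sum to $d$, so $\sum_{i,j}x_{ij}\ge1$. For $n=\lfloor(1-\delta)N\rfloor$ it follows that
$$\sum_{i,j}(nu_{ij}\wedge1)\ge\sum_{i,j}nx_{ij}\ge n.\qquad\blacksquare$$

**Proof of Corollary 3.8.** The upper bound is trivial for $c\ge1$. For $c<1$, apply Theorem 3.5 with arbitrarily small $\varepsilon\le\rho$.

For attainment, take $\delta=1/\log d$. A nonempty $\mathcal G_q$ with $q\le1$ has at least $d$ members, so the floor in Theorem 3.7 is negligible. That theorem settles the case $c>1$.

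For $\alpha<c\le1$, put $p=c\log d/C_\delta$, so that $p<1$ and $p\to c$. With probability $p$ run the level-averaged route at level $\alpha/p$, and otherwise reject nothing. This merger is valid at level $\alpha$, and $(\alpha/p)/C_\delta=\alpha/(c\log d)$.

For $c\le\alpha$, reject everything with probability $\alpha$ and nothing otherwise. ∎

## Appendix C. The Optimal Correction for e-BH

**Proof of Theorem 4.1.** Let $C=c\,\psi(d)$, and fix an integer $u$ with $2^{1-u}\le\varepsilon/3$. Put
$$\ell=\lfloor\tfrac14\log_2d\rfloor,\quad b=\log\ell,\quad\lambda=b^2,\quad T=\Big\lfloor\frac{\log d}{4\log\lambda}\Big\rfloor,\quad p_t=\lambda^td^{-1/2},\quad\gamma_t=qp_t/2.$$
Then $Tb^2\sim\psi(d)/8$ and $d^{-1/2}\le p_t\le d^{-1/4}$.

*Step 1: the construction.* For $x\in[\ell]^T$, staircase $x$ has rates $\gamma_t$ and block ends $n_t=d\,2^{(t-1)\ell+x_t}$. These are at most $d^{\log d}$ for large $d$. Let $w_t(x)$ be its weights, averaged over the $d$ local rules.

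For $s\in[T]$ and $z\in\mathbb Z$, define a rejection size and its e-BH threshold by
$$N_{s,z}=d^2p_s2^{(s-1)\ell+z},\qquad\tau_{s,z}=\frac d{\alpha N_{s,z}}.$$
With $\mathbb E_x$ denoting expectation under staircase $x$, let
$$f_s(x,z)=\mathbf 1\{z\le x_s+u\}\,\frac{\gamma_s\tau_{s,z}}d\sum_i\mathbb E_x\,\#\{j\in B_s:E_{ij}\ge\tau_{s,z}\},$$
$$g_s(x)=\sum_{t=s+1}^T\lambda^{s-t}w_t(x).$$
Consecutive thresholds differ by a factor of 2, so
$$\sum_z\tau_{s,z}\mathbf 1\{\tau_{s,z}\le e\}\le2e\quad(e\ge0),\qquad\text{and hence}\qquad\sum_zf_s(x,z)\le2w_s(x).\tag{6}$$

The next lemma, proved in Appendix D, says that the groups cannot agree on a size.

**Lemma C.1.** *For large $d$ there are $s\in[T]$, an integer $a\in(\ell/2,\ell]$ and a distribution $\nu$ on $\{x:x_s\ge a\}$ such that*
$$\mathbb E_\nu[f_s(x,z)+2g_s(x)]\le\frac{4000}{Tb^2}\quad\text{for all }z\ge a-u.$$

Fix these $s,a,\nu$, and drop the index $s$ from $N_{s,z}$ and $\tau_{s,z}$. Independently, each group is *active* with probability $p_s$. An active group draws $x\sim\nu$ and follows staircase $x$. The other groups are entirely null. Lemma 3.3, with $n=d\,2^{(s-1)\ell+a}$, gives (4) with $N=N_{a-1}$.

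*Step 2: reduction to counts.* Let $X_z$ be the number of entries of at least $\tau_z$ in the blocks of active groups, divided by $N_z$.

Suppose $|\mathcal S|\ge\varepsilon N$, and choose $z$ with $N_z/2<|\mathcal S|\le N_z$. Then $z\ge a-u$, and every rejected entry is at least $\tau_z$. The proportion of non-nulls in $\mathcal S$ is thus at most $2X_z$. Since the FDR is at most $\alpha$,
$$\mathbb P\{|\mathcal S|\ge\varepsilon N\}\le\alpha+2\,\mathbb E\sup_{z\ge a-u}X_z.$$

*Step 3: bounding the counts.* We split $X_z$ into four parts and bound the expected supremum of each.

1. *Blocks $t<s$.* An active group contributes at most $2^{-z}/(dp_s)$. The expected number of active groups is $dp_s$, so this part gives at most $2^{u-a}=o(1)$.

2. *Block $s$ of groups with $z>x_s+u$.* Such a group contributes at most $2^{x_s-z}/(dp_s)$. This part gives at most $2^{-u}$.

3. *Blocks $t>s$.* Bound the supremum by the sum over $z$, and use (6) with $1/N_z=\alpha\tau_z/d$. This part gives at most
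$$2\alpha p_s\sum_{t=s+1}^T\frac{\mathbb E_\nu w_t(x)}{\gamma_t}=4C\,\mathbb E_\nu g_s(x).$$

4. *Block $s$ of groups with $z\le x_s+u$.* Call this part $Y_z$. Its mean is $2C\,\mathbb E_\nu f_s(x,z)$. As $z\ge0$ for large $d$, it is a sum of independent terms between $0$ and $2^\ell/(dp_s)\le d^{-1/4}$. By (6),
$$\sum_z\operatorname{Var}Y_z\le d^{-1/4}\sum_z\mathbb EY_z\le4Cd^{-1/4}=o(1).$$
Hence $\mathbb E\sup_zY_z\le\sup_z\mathbb EY_z+o(1)$.

Combining these bounds with Lemma C.1,
$$\mathbb P\{|\mathcal S|\ge\varepsilon N\}\le\alpha+2^{1-u}+\frac{16000\,C}{Tb^2}+o(1).$$
Since $C/(Tb^2)\to8c$, a sufficiently small $c$ completes the proof. ∎

**Proof of Theorem 4.2.** Fix $\varepsilon\in(0,1/7]$ with $1-3\varepsilon\ge\rho$. Let $C=A\psi(d)$ and $q=\alpha/C$. Constants in $O(\cdot)$ depend only on $\varepsilon$.

Let $\ell$ be the least power of two with $(1+\varepsilon)^\ell\ge d^2$, and put $b=1+\log_2\ell$. Let $\Delta$ be the least power of two with $(1+\varepsilon)^\Delta\ge b^2/\varepsilon$. Then $b=\Theta(\log\log d)$ and $\Delta=O(\log b)$, so $\Delta\le\ell$ for large $d$.

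*Step 1: bids.* Put $y_z=(1+\varepsilon)^z$ for $z\in\mathbb Z$. For $y>0$, let
$$Q_i(y)=\max_kR_i(k)\,(1\wedge y/k),\qquad h_i(y)=\frac{qQ_i(y)}y=q\max_k\frac{R_i(k)}{k\vee y}.$$
The function $h_i$ is nonincreasing.

Group $i$ makes the *bid* $(z,\beta)$ as follows. If $Q_i(\beta y_z)<1$, it does nothing. Otherwise it takes a $k$ attaining $Q_i(\beta y_z)$ and draws $\lceil Q_i(\beta y_z)\rceil$ members of $\mathcal R_i(k)$ uniformly without replacement. It adds $1/(Cy_z)$ to their entries.

Given the data, the expected amount added to nulls is at most
$$\frac{2\beta y_z}{k}\cdot\frac{V_i(k)}{Cy_z}\le\frac{2\beta}C\max_k\frac{V_i(k)}k.\tag{7}$$
If the bids at one index $z$ reach at least $dy_z/q$ distinct hypotheses, then e-BH rejects all of them.

*Step 2: the local rule.* Let $g(z)$ be $h_i(y_z)$ clipped to $[1/d,d]$. A *dyadic interval* is an integer interval $I=[l,l+|I|)$ whose length is a power of two dividing $l$. Its *drop* is
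$$\omega(I)=g(l)/g(l+|I|+\Delta).$$
Dyadic intervals of length $\ell$ are called *cells*. A cell is *flat* if $g(l)\le2g(l+2\ell)$.

In each non-flat cell, repeatedly bisect any interval with $\omega(I)>b$ and $|I|>\Delta$. Call the final intervals *leaves*. Starting from zero entries, the group does three things.

- (a) For each leaf with $\omega(I)\le b$, it bids $(l+|I|,\ b\,\omega(I)/\varepsilon)$.
- (b) For each leaf with $\omega(I)>b$, it bids $(z,2)$ at every $z\in I$. Such a leaf has length $\Delta$.
- (c) For each $a\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ with $a\le d$, it tosses an independent coin with success probability $1\wedge(ba/d)$. On success it adds $d/(\alpha|\mathcal C|)$ to each member of $\mathcal C=\mathcal C_i(2q/a)$.

*Step 3: validity.* The total decrease of $\log g$ is at most $2\log d$. So there are at most $4\log_2d$ non-flat cells.

Disjoint intervals of length at least $\Delta$ have disjoint extensions $[l+|I|,l+|I|+\Delta)$. Any such family therefore satisfies
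$$\sum_I\log\omega(I)\le4\log d.\tag{8}$$
For each of the at most $b$ lengths in use, at most $4\log d/\log b$ intervals have a drop above $b$. Hence there are $O(b\log d/\log b)$ leaves.

For $1\le\omega\le b$, convexity gives $\omega\le1+b\log\omega/\log b$. By (8), the values of $\beta$ in (a) sum to $O(b^2\log d/\log b)$. Those in (b) sum to at most $8\Delta\log d/\log b$. Both bounds hold on every data set.

By (1), each of the $O(\log d)$ coins in (c) adds an expected null total of at most $(ba/d)(d/\alpha)(2q/a)=2b/C$. With (7) and (1), the expected null total of the row is $O(\psi(d)/C)$. It is at most 1 when $A$ is large.

*Step 4: retention.* Suppose $N=|\mathcal G_q|>0$, and put $y^*=qN/d\ge K\ge1$. Then $Q_i(y^*)\ge R_i(K)$, so $h_i(y^*)\ge a_i$.

Let $z^*$ be the largest index with $y_{z^*}\le(1-3\varepsilon)y^*$. Then $y_{z^*}\ge y^*/2$, and $g(z^*)\ge a_i$ in group $i$. Groups with $a_i<\varepsilon$ have total share at most $\varepsilon d$. Discard them, and classify the others by the position of $z^*$.

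*Case 1: the groups in which $z^*$ lies in a flat cell have total share at least $\varepsilon d$.* In such a group, $g(l+2\ell)\ge a_i/2>1/d$. Thus $h_i(y')\ge a_i/2$ at $y'=y_{l+2\ell}\ge d^2y^*/2$. So some $k$ satisfies
$$R_i(k)\ge\frac{a_i(k\vee y')}{2q}\ge\frac{\varepsilon dN}4\ge N.$$
It follows that $|\mathcal C_i(2q/a)|\ge N$ for every $a\le a_i$.

If the coin with $a\in(a_i/2,a_i]$ succeeds in any of these groups, e-BH rejects the whole corresponding set. The probability that all these coins fail is at most $e^{-b\varepsilon/2}=o(1)$.

*Case 2: the groups in which $z^*$ lies in a leaf of kind (a) have total share at least $\varepsilon d$.* A dyadic interval containing $z^*$ is determined by its length. So groups of total share at least $\varepsilon d/b$ have the same leaf $I$, and they bid at the same index $z>z^*$.

For each of them, $\beta y_z\le y_{z+\Delta}$ and $g(z+\Delta)\ge a_i/\omega(I)>1/d$. Therefore
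$$Q_i(\beta y_z)=\frac{\beta y_z}q\,h_i(\beta y_z)\ge\frac{b\,a_iy_z}{\varepsilon q}\ge1.$$
Together these bids reach at least $dy_z/q>(1-3\varepsilon)N$ hypotheses, and e-BH rejects them.

*Case 3: neither of the above holds.* The groups in which $z^*$ lies in a leaf of kind (b) then have total share at least $(1-3\varepsilon)d$. Each bids $(z^*,2)$ and reaches at least $Q_i(2y_{z^*})\ge Q_i(y^*)\ge R_i(K)$ hypotheses. The total is at least $(1-3\varepsilon)N\ge dy_{z^*}/q$, so e-BH rejects them. ∎

## Appendix D. Proofs of Auxiliary Lemmas

**Proof of Lemma 3.2.** Given its null set, a staircase group consists of competition statistics. Averaging Definition 2.2 gives $\mathbb E\sum_{j\in\mathcal H_0^i}E_{ij}\le1$.

Given all the labels, a position in $B_t$ is null with probability 1 if its label is 0, and with probability $\gamma_t/(1-\gamma_t)\ge\gamma_t$ if its label is 1. Tail positions are always null. The output of the rule is conditionally independent of the null set given the labels. Conditioning on the labels therefore proves the claim. ∎

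**Proof of Lemma 3.3.** Put $\mu=qpn/\lambda$ and $k=\lfloor\sqrt\lambda\,\mu\rfloor$, so that $\mu\to\infty$ and $k=o(n)$. In each of the specified groups, the number of zeros among the first $n$ labels has mean and variance at most $\mu$. By Chebyshev's inequality it is below $k$ with probability $1-o(1)$, and then $R_i(k)\ge n-k$.

Apply Markov's inequality to the number of groups in which this fails. With probability tending to one,
$$\sum_iR_i(k)\ge(1-o(1))\,dpn\ge dk/q.$$
On this event $K\ge k$, and $|\mathcal G_q|\ge dpn/2$. ∎

**Proof of Lemma C.1.** Let
$$\kappa=\min_{s,a}\ \min_\nu\ \max_{a-u\le z\le\ell+u}\mathbb E_\nu[f_s(x,z)+2g_s(x)].$$
Since $f_s$ vanishes for $z>\ell+u$, it suffices to bound $\kappa$. By the minimax theorem for finite games, for each $(s,a)$ there is a probability vector $v_{s,a}$ on $\{a-u,\dots,\ell+u\}$ with
$$\sum_zv_{s,a}(z)f_s(x,z)+2g_s(x)\ge\kappa\quad\text{whenever }x_s\ge a.\tag{9}$$

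For $\lambda\ge2$, Lemma 3.2 gives $\sum_s(w_s(x)+\lambda g_s(x))\le3$ for every $x$. Average over $s$ and $x$. We can then fix $s$, and all coordinates of $x$ except $y=x_s$, so that
$$\sum_{y\in[\ell]}\big(w(y)+\lambda g(y)\big)\le\frac{3\ell}T,\tag{10}$$
where the fixed arguments are suppressed.

Put $G(a,y)=\sum_z\sqrt{v_a(z)f(y,z)}$. Taking square roots in (9) gives
$$\sqrt\kappa\le G(a,y)+\sqrt{2g(y)}\qquad(\ell/2<a\le y\le\ell).\tag{11}$$
The supports of $v_a$ and $f(y,\cdot)$ are disjoint unless $y-a+2u\ge0$.

Hilbert's inequality [7, Section 8.12] states that, for real square-summable sequences,
$$\Big|\sum_{j\ne k}\frac{\xi_j\zeta_k}{k-j}\Big|\le\pi\|\xi\|_2\|\zeta\|_2.$$
For each $z$, apply it with $\xi_{a-2u-1}=\sqrt{v_a(z)}$ and $\zeta_y=\sqrt{f(y,z)}$. By the support property, every nonzero product has a positive denominator, so discarding terms only lowers the sum. Now sum over $z$ and use the Cauchy–Schwarz inequality, (6) and (10):
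$$\sum_{\ell/2<a\le y\le\ell}\frac{G(a,y)}{y-a+2u+1}\le\pi\sqrt\ell\,\Big(\sum_y2w(y)\Big)^{1/2}\le\pi\ell\sqrt{6/T}.$$

By Cauchy–Schwarz, (10) and $\lambda=b^2$, we also have
$$\sum_{\ell/2<a\le y\le\ell}\frac{\sqrt{2g(y)}}{y-a+2u+1}\le(1+b)\,\ell\sqrt{\frac6{\lambda T}}\le2\ell\sqrt{6/T}.$$

Since $u$ is fixed, the coefficients $1/(y-a+2u+1)$ sum over this range to at least $\ell b/5$ for large $\ell$. Multiplying (11) by these coefficients and summing gives
$$\sqrt\kappa\le\frac{5(\pi+2)}b\sqrt{6/T}.$$
Hence $\kappa\le4000/(Tb^2)$. ∎
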